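# A Concurrent Hash Table That Is Weakly History Independent at Every Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The history-independent concurrent hash table of Attiya, Bender, Farach-Colton, Oshman and Schiller is guaranteed to hide past operations only while no update is pending. This paper asks what can be hidden from an observer who sees the shared memory just once, but at an arbitrary moment.

We construct a linearizable, obstruction-free hash table from LL/SC whose memory, after every step, has a distribution that depends only on the hash function and the current set. The guarantee is exact. It holds for any number of processes, under every scheduler that sees neither the memory nor the private coins. For $n$ keys from a universe of size $u$, the table uses $O(n)$ cells of $O(\log u)$ bits. With a random hash function and no contention, lookups and deletions take $O(1)$ expected steps. Insertions take $O(\log n)$ and abort with polynomially small probability. With $O(n(\log\log n)^2)$ cells, insertions also take $O(1)$ expected steps.

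The table stores its keys as XOR shares. We show that a linear-size open-addressing table with the same guarantee, storing $O(1)$ keys per cell in the clear, needs $\Omega(\log n)$ expected probes per lookup when the universe is large enough.

## 1 Introduction

A data structure is *history independent* if its memory discloses its current contents and nothing about how they arose [11, 12]. It is *weakly* history independent (WHI) if this holds against an observer who inspects the memory once, and *strongly* history independent if it holds under repeated inspections. For dictionaries, the strong notion forces every set to have one canonical representation [8].

A concurrent definition must also say when the observer may look. Attiya, Bender, Farach-Colton, Oshman and Schiller [1] call history independence *perfect* if the observer may look at any step. They show that canonical representations of adjacent states can then differ in only one cell, which rules out small open-addressing tables. Their lock-free hash table [2] therefore provides *state-quiescent* history independence (SQHI): its memory is canonical whenever no insertion or deletion is pending.

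**Our goal.** Someone who seizes a machine or obtains a core dump gets one look, and need not wait for the updates to finish. A busy system may never be state-quiescent, and a single crashed update prevents it forever. On the other hand, one look does not force a canonical representation. This suggests the following question.

> Is there a hash table of linear size, with constant-time lookups, that reveals only the current set to an observer who looks once, at any step of a concurrent execution?

We call this guarantee *perfect WHI* (Definition 1). It is demanding. An insertion must leave no trace of its key until the step at which it takes effect. That step changes one cell, and afterwards the new key must look like all the older ones.

**Our results.** The answer is yes. An *uncontended* operation is one that runs alone on a set that, together with the operation's argument, has at most $n$ keys and does not depend on the hash function. We assume a fully random hash function, as does the analysis in [2].

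**Theorem 1.** *For every constant $\gamma\ge1$ and every integer $r\ge1$, there is a linearizable, obstruction-free, perfect WHI hash table for any number of processes that uses $O(nr^2)$ LL/SC cells of $O(\log u)$ bits. Uncontended lookups and deletions take $O(1)$ expected steps. An uncontended insertion takes $O(1+2^{-r}\log n)$ expected steps, and aborts, with no effect, with probability at most $n^{-\gamma}$.*

Taking $r=1$ gives linear space, and taking $r=\lceil\log\log n\rceil$ gives constant time for all operations. Linearizability and history independence hold for every hash function, whether or not insertions abort. Compare-and-swap can replace LL/SC at the cost of a small error probability (Corollary 9).

Linear space and constant time are possible together if we tolerate a small leak.

**Theorem 2.** *If at most $P\le u$ updates are pending at a time, a variant of the table uses $O(n+P\log^2n)$ cells and performs every uncontended operation in $O(1)$ expected steps. It has the same progress and abort guarantees. After every step, the distribution of its memory depends only on the hash function, the current set, and $O(\log n)$ counters whose sum is at most the number of pending updates.*

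The counters give the number of memory blocks of each size that are being allocated or released.

We complement these constructions with a lower bound for open addressing.

**Theorem 3 (informal).** *Consider a perfect WHI open-addressing table with $m\ge n$ cells and $u\ge mn$. Suppose that each cell holds $O(1)$ keys in the clear, plus arbitrary metadata, and that insertions abort with sufficiently small polynomial probability. Then some lookup takes $\Omega(\log n/\log(2m/n))$ expected probes, even in a table that holds a single key.*

Perfect WHI and SQHI are incomparable, since we allow any moment but only one look. Our progress guarantee is weaker than the lock-freedom of [2], and we give no time bound under contention. We leave open whether Theorem 1 can be made lock-free, and whether exact perfect WHI allows constant-time insertions in linear space.

## 2 Preliminaries

**The asynchronous shared-memory model.** Processes access shared cells by LL, SC and VL, one access per step. $\mathrm{LL}(c)$ returns the value of cell $c$. $\mathrm{SC}(c,v)$ succeeds and writes $v$ exactly when no SC on $c$ has succeeded since the caller's last $\mathrm{LL}(c)$. $\mathrm{VL}(c)$ tests the same condition without writing. A successful SC counts as a write even if it leaves the value unchanged. A process may have links to several cells.

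A dictionary supports insert, delete and lookup on a set of keys from a universe of size $u\ge n$. Insertions and deletions are *updates*. An insertion may abort, and then has no effect. An implementation is *linearizable* if each operation appears to take effect at one moment during its execution. It is *obstruction-free* if an operation terminates whenever its process runs alone for long enough. Throughout, $n$ is sufficiently large and logarithms are to base 2.

**History independence.** The hash function $h$ is read-only and public. The initial memory may be random, and processes have private coins. As in [2], the observer sees the values of the shared cells, but neither links nor local variables.

Every update that changes the set has a designated step at which it is linearized. These steps define the *current set*. The *timed history* of an execution lists, for each step, the process that took it, any invocation or response, and the current set. An *adversary* knows $h$, and chooses the operations and the schedule adaptively from the timed history.

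**Definition 1.** An implementation is *perfect WHI* if for every $h$ there are distributions $\mu_S$ on memories, one for each set $S$, with the following property. Fix any adversary and any finite timed history $\eta$ of positive probability. Conditioned on the execution beginning with $\eta$, the memory at the end of $\eta$ has distribution $\mu_S$, where $S$ is the current set at that point.

## 3 Overview of the Hash Table Construction

Keys are hashed to $n$ buckets. As in the allocator of Naor and Teague [12], each bucket keeps its keys in uniformly random order, and an update swaps one key with the last. There are three obstacles.

**Swapping with one write.** A swap changes two positions, and the observer must not see it half done. We store each position as an XOR of shares, and give every pair of positions a cell that holds a share of both.

**Keeping small buckets cheap.** If a position had a share for every position that might ever exist, reading it would be slow. So the set of shares must grow and shrink with the bucket. One write can adjust this set for only a few positions, and the positions therefore take turns.

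**Synchronizing invisibly.** Marks and locks would expose pending updates. Our processes synchronize only through SC operations that change no value. Even the outcome of a race must be independent of the cell that an update wants to write, since that cell reveals the position of its key.

### 3.1 The Layout of a Bucket

A bucket consists of *rows* $1,2,\dots$, where row $t$ has the cells $(t,1),\dots,(t,t)$. Let $\rho(t)$ be the integer $i$ for which $t/(2i-1)$ is a power of two. Cell $(t,j)$ has at most five *fields*, each of $O(\log u)$ bits:

- two *pointer fields*, labeled $t$ and $t+1$;
- one *key field* for each label in the set $\{j,t,\rho(t)\}$.

For $i\le k$, let $e_i(k)$ be the least $t>k$ with $\rho(t)=i$. The numbers $t$ with $\rho(t)=i$ start at $2i-1$ and double. Hence $e_i(k)\le2k$. Moreover, for $i<k$ we have $e_i(k-1)=e_i(k)$ unless $i=\rho(k)$.

*Segment* $s\ge0$ consists of rows $2s+1$ and $2s+2$, so it has $4s+3$ cells. A bucket with $k$ keys *owns* segments $0,\dots,k$. Segment 0 has a fixed location, and segment $s\ge1$ has a nonzero address $a_s$.

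Let $A_t$ be the XOR of the pointer fields labeled $t$, which lie in rows $t-1$ and $t$. Let $Z_{i,k}$ be the XOR of the key fields labeled $i$ in rows $1,\dots,e_i(k)$. The bucket stores the keys $z_1,\dots,z_k$ if

$$A_t=a_t\ \ (1\le t\le k),\qquad A_{k+1}=0,\qquad Z_{i,k}=z_i\ \ (1\le i\le k).\tag{1}$$

No field occurs in two of these equations.

A reader decodes the bucket row by row. After row $t$ it knows $A_t$, so it learns each address before it needs it. The first $A_t$ that is zero gives $k$, and the reader stops after row $2k+2$.

### 3.2 Updating a Bucket

Consider an update of key $x$ that moves the number of keys between $s-1$ and $s$.

- An insertion picks $j$ uniformly from $\{1,\dots,s\}$, appends $x$ as $z_s$, and swaps $z_j$ with $z_s$. It takes an unowned segment as segment $s$.
- A deletion finds the index $j$ with $z_j=x$, swaps $z_j$ with $z_s$, and drops both $z_s$ and segment $s$.

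This specifies new equations (1). The update writes only the cell $(s,j)$, called its *target*. Each field of the target that occurs in a new equation is set so that the equation holds. Its other fields receive fresh random values. The old and new equations involve only rows $1,\dots,2s$, which the bucket owns both before and after the update.

### 3.3 Sharing Segments Between Buckets

Let $\lambda=\lceil(\gamma+2)\log n\rceil$. A bucket holds at most $\lambda$ keys. Segments $0,\dots,r$ are private to each bucket, and we put $a_s=1$ for $1\le s\le r$.

For $r<s\le\lambda$, partition the buckets into *$s$-groups* of $s^3\lambda$ buckets each, the last group possibly smaller. Each $s$-group has a *pool* of $25\lambda$ segments of $4s+3$ cells, with addresses $1,\dots,25\lambda$. A bucket takes its segment $s$ from this pool.

Fix $h$, a set $S$, and an assignment $a$ of addresses in which no segment is owned twice. Define the distribution $\nu(S,a)$ as follows. Order the keys of each bucket uniformly and independently. Then choose all fields in memory, including those of unowned segments, uniformly subject to (1). Let $\mu_S$ be the average of $\nu(S,a)$ over all such assignments $a$. The memory is initialized from $\mu_\emptyset$.

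## 4 Code and Proof for the Hash Table

Each bucket has two extra cells $G$ and $H$, and each pool has one extra cell $W$. These *gates* always contain 0.

To *scan* a row is to visit its cells in cyclic order from a fresh, uniformly random starting cell. Row 0 is empty. The instruction **fail** restarts the entire dictionary operation, beginning a new *attempt*. In the three dictionary operations, $B$ is bucket $h(x)$.

```
snapshot(B):
 1  LL(B.H)
 2  for each row of B in order, decoding as in Section 3.1:
 3      scan the row, performing LL on each cell
 4      if not VL(B.H): fail
 5  return the values read (the view)

acquire(B):
 6  LL(B.G)
 7  LL(B.H); SC(B.H, 0)                            // result ignored
 8  V ← snapshot(B); k ← number of keys in V
 9  if not SC(B.G, 0): fail
10  scan rows k, k+1, performing SC(c, V[c])       // results ignored
11  scan rows k, k+1, performing LL(c)
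12  if not VL(B.H), or a value read in line 11 differs from V: fail
13  if not SC(B.H, 0): fail
14  return V

lookup(x):
15  return whether x is in snapshot(B)

delete(x):
16  V ← acquire(B); if x is not in V: return false
17  if not SC(target, new value): fail
18  return true

insert(x):
19  V ← snapshot(B); if x is in V: return false
20  s ← 1 + number of keys in V; if s > λ: abort
21  if s > r:
22      LL(W), where W is the gate of the pool of B's s-group
23      acquire each bucket of this group, noting a_s if its view has one
24      if all addresses were noted: abort
        else choose a_s uniformly among the others
25  V ← acquire(B); if x is in V or V does not have s−1 keys: fail
26  if s > r and not SC(W, 0): fail
27  if not SC(target, new value): fail
28  return true
```

An acquire is *admitted* when its line 9 succeeds, and *completes* when its line 13 succeeds. When an acquire in line 16 or 25 completes and the update proceeds, the update immediately computes its target and new value from $V$, as in Section 3.2. We call this the target of the acquire. The SC in line 17 or 27 is its *commit*. Only commits change values in memory.

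### 4.1 Proving That One Write Suffices

**Lemma 4.** *The write of Section 3.2 turns a memory that satisfies the old equations into one that satisfies the new equations, and it changes the value of the target. If the update takes $(S,a)$ to $(S',a')$, it maps $\nu(S,a)$ to $\nu(S',a')$.*

*Proof.* Call an equation *local* if it contains a field of the target $(s,j)$. Before and after the update, the local equations are those for $A_s$, $A_{s+1}$ and the positions $j,s,\rho(s)$, whenever these are present in (1). For the positions, this uses $e_i(s-1)\ge s$ and $e_i(s)\ge s$. Each local equation contains exactly one field of the target.

The other equations are the same before and after. Indeed, if $i\notin\{j,s,\rho(s)\}$, then neither $z_i$ nor $e_i$ changes. So all the new equations hold after the write. The target changes because $A_s$ switches between $0$ and $a_s\ne0$.

Insertion is a bijection from pairs (order of $s-1$ keys, index $j$) to orders of $s$ keys, and deletion inverts it. Thus the new order is uniform.

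Condition on the old and new orders. The old fields are uniform subject to the old equations. Since the equations have disjoint sets of fields, every assignment outside the target that satisfies the nonlocal equations has the same number of valid extensions to the target. Hence the fields outside the target are uniform subject to the nonlocal equations. By the same count, they have this distribution in a uniform solution of the new equations. The write chooses a uniform valid extension, so the result is a uniform solution of the new equations. ∎

### 4.2 Linearizability

We repeatedly use the following fact.

> (∗) If a process performs $\mathrm{LL}(c)$ and then $\mathrm{SC}(c,\cdot)$, then $c$ is written after the LL and no later than the SC, whether or not the SC succeeds.

**Lemma 5.** *The admitted acquires of a bucket execute lines 6–9 during disjoint intervals. If $p$ is admitted before $q$ and $p$ completes, then $p$ completes before the snapshot of $q$ begins.*

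*Proof.* Successful LL/SC pairs on $G$ cannot overlap, which gives the first claim. It follows that line 7 of $q$ comes after line 1 of $p$. By (∗), line 13 of $p$ cannot succeed once $q$ has finished line 7. ∎

The *state* of a bucket consists of the segments it owns and their values. An *epoch* of the bucket begins when an acquire of it completes, and lasts until the next one completes. The former acquire is the *leader* of the epoch. The initial epoch has no leader.

The *old state* of an epoch is the state at its start. Its *new state* is the state after the leader's commit, if that commit succeeds. A bucket *holds* a segment, and its cells, if it has owned the segment at some time in its current epoch.

**Lemma 6.** *The following hold in every execution.*

- *(a) No segment is held by two buckets at once.*
- *(b) When an acquire completes, its view is the state of its bucket.*
- *(c) A commit can succeed only during the epoch led by its acquire.*
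- *(d) When a snapshot passes line 4, its reads so far lie in one epoch and were made on cells held by the bucket. They agree with the new state if the snapshot read the leader's target after the commit succeeded, and with the old state otherwise.*

*Proof.* We use induction on the length of the execution. As long as (a)–(c) hold, the cells held by a bucket change at most once per epoch, by a correct update as in Lemma 4.

(d) Every completion writes $H$, so the reads lie in one epoch. Within it, only the target can change. The rows up to the target's row have the same locations in both states. Thus the value read at the target determines which state the snapshot goes on to decode. The cells of the old state are held throughout the epoch, and those of the new state are held from the commit onward.

(b) and (c). Let an acquire $q$ complete, ending an epoch. Its lines 8–13 lie in that epoch. If the epoch has no leader with a target, or if $q$ saw the new state, then its view is current by (d) and the epoch has no outstanding commit.

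Otherwise $q$ saw the old state. The target $c$ of the leader $p$ then lies in one of the two rows that $q$ scans in line 10. The snapshot of $q$ read $c$ after $p$'s last $\mathrm{LL}(c)$. By (∗), the commit of $p$ cannot succeed after $q$'s SC on $c$. Had it succeeded earlier, $q$ would have seen a changed value and failed in line 12. So this commit never succeeds, and the view of $q$ is current.

(a) Suppose an insertion attempt $I$ commits successfully and gives bucket $B$ a segment $\sigma$ from the pool of its $s$-group. Let $B'$ be another bucket of the group. By (b), $B'$ did not own $\sigma$ when $I$ completed its acquire of $B'$ in line 23. The current epoch of $B'$ began no earlier than that moment. It therefore suffices to show that $B'$ has received no segment from this pool since then.

Suppose it received one from an attempt $I'$. By (c), line 25 of $I'$ completed after $I$'s acquire of $B'$. So line 26 of $I'$ follows line 22 of $I$. Both attempts succeed in line 26, and successful LL/SC pairs on $W$ cannot overlap. Hence line 22 of $I'$ follows line 26 of $I$. But then $I'$ completes an acquire of $B$ in line 23, after line 25 of $I$ and before the commit of $I$. This contradicts (c). ∎

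We linearize each update that commits successfully at its commit. By (b), (c) and Lemma 4, it changes the set correctly. An operation that returns in line 15, 16 or 19 does so on the basis of a view. By (d), this view was the state of the bucket at some moment during the snapshot, and we linearize the operation at that moment. Thus the table is linearizable.

### 4.3 History Independence

It remains to show that the timed history says nothing about the randomness in memory. We first determine exactly when a commit fails.

**Lemma 7.** *Let $p$ be a completed acquire of bucket $B$, with target $c$. Its commit fails if and only if, when it is performed, one of the following holds:*

1. *the epoch led by $p$ has ended;*
2. *an acquire of $B$ whose snapshot lies in this epoch has performed its SC on $c$ in line 10.*

*Proof.* Each condition implies failure, by Lemma 6(c) and by (∗), respectively.

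Conversely, suppose the commit fails while the epoch is still running. Let $t_0$ be the time at which the snapshot of $p$ read $c$. By Lemma 6(b) and (d), $B$ holds $c$ from $t_0$ until the commit.

Some SC on $c$ succeeded between $p$'s $\mathrm{LL}(c)$ in line 11 and $p$'s commit. It was not itself a commit. By Lemma 6(a), such a commit would belong to $B$. It would then contradict Lemma 6(b) if it preceded the completion of $p$, and Lemma 6(c) if it followed.

So this SC belongs to line 10 of an admitted acquire $q\ne p$. Applying (∗) to line 10 of $p$ shows that $c$ was written between $t_0$ and line 11 of $p$. Since the SC of $q$ succeeded, the snapshot of $q$ read $c$ after $t_0$. By Lemma 6(a) and (d), $q$ is an acquire of $B$. By Lemma 5, it was admitted after $p$, and its snapshot began after $p$ completed. This is condition 2. ∎

Next, we generate the randomness in a different but equivalent way.

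- For each pool, draw a uniform permutation $\pi$ of its addresses, and call $\pi^{-1}(a)$ the *name* of address $a$. Perform line 24 by choosing a uniform name among those not noted.
- For each scan of a row $t$, draw a uniform *offset* $d$ modulo $t$. If, when the scan begins, the bucket's current leader has a target $(t,j)$ in that row, start at column $j+d$. Otherwise start at column $d$.

Each starting column and each address still has the prescribed distribution given the past. So the distribution of executions is unchanged.

The coins that select offsets and names are the *control coins*. The remaining randomness is *secret*. It consists of the permutations $\pi$, the initial fields, and each attempt's choice of $j$ and of fresh fields.

The *trace* of an execution records:

- the timed history;
- each process's position in the code, including its bucket, its row and the number of cells it has scanned;
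- the results of commits and of operations on gates;
- each bucket's set of keys and the names of its segments;
- each time a snapshot passes line 4, whether it follows the old or the new state.

It omits field values, columns, and the results of line 10.

**Lemma 8.** *Fix $h$, a deterministic adversary and the control coins. Then the trace does not depend on the secret randomness.*

*Proof.* We use induction on the number of steps. The adversary's next choice is determined by the timed history. The result of an operation on a gate is determined by the earlier operations on that gate. Data read before a failed VL is discarded. Three other things can affect the trace.

*What a snapshot sees.* Suppose it passes line 4. By Lemma 6(d), what matters is whether it read the leader's target after a successful commit. Its scan of the target's row, if there was one, began in the current epoch. So the offset of that scan determines the step at which the target was read. Once we know which state the snapshot follows, the trace determines its length, the set of keys it finds, and the names it notes.

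*The comparison in line 12.* This matters only if the VL succeeds, in which case lines 8–12 lie in one epoch. As in the proof of Lemma 6, a difference is found exactly when the view is the old state and the leader's commit has succeeded.

*The result of a commit.* We apply Lemma 7. The trace determines condition 1. If condition 1 does not hold, every scan relevant to condition 2 began in the epoch of this commit. Its offset therefore determines whether it has reached the target. ∎

**Proof of perfect WHI.** It suffices to consider deterministic adversaries. Fix $h$ and the control coins. By Lemma 8, this fixes the timed history, the attempts that commit successfully, their order, and the names they use. The secret randomness retains its original distribution.

Condition also on the permutations $\pi$. The memory now undergoes a fixed sequence of updates with fixed addresses, each using its own independent coins. By Lemmas 4 and 6, after any given step it has distribution $\nu(S,a)$, where $S$ and $a$ are the current set and assignment.

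The segments owned in a pool have fixed, distinct names. So averaging over $\pi$ makes $a$ uniform, and the memory has distribution $\mu_S$. This holds for every value of the control coins. Since they determine the timed history, it also holds conditioned on any timed history. ∎

### 4.4 Obstruction-Freedom, Space and Step Complexity

**Progress.** By Lemma 6(d), a snapshot reads at most $2\lambda+2$ rows, so every attempt is finite. An attempt that runs alone from its start does not fail. Hence the table is obstruction-free.

**Space.** The private segments and the bucket gates take $O(nr^2)$ cells. The pools take at most

$$\sum_{s=1}^{\lambda}\Big(\frac{n}{s^3\lambda}+1\Big)\big(25\lambda(4s+3)+1\big)=O(n+\lambda^3)=O(n).$$

**Aborts.** Say that a set $X$ *fits* if no bucket receives more than $\lambda$ of its keys and, in each $s$-group, fewer than $25\lambda$ buckets receive at least $s$ of them. Suppose $X$ fits and contains both $x$ and every current set during $\mathrm{insert}(x)$. Then this insertion does not abort, even under contention.

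Fix $X$ with $|X|\le n$. By a union bound over the choices of keys, $q$ given buckets all receive at least $s$ keys with probability at most $(s!)^{-q}$. Take $q=25\lambda$. Since $s^3/s!\le4.5$, a given $s$-group violates the condition with probability at most

$$\binom{s^3\lambda}{q}(s!)^{-q}\le\Big(\frac{e\,s^3}{25\,s!}\Big)^{q}\le2^{-25\lambda}.$$

A given bucket receives more than $\lambda$ keys with probability at most $2^{-\lambda}$. So $X$ fails to fit with probability at most $n\lambda2^{-25\lambda}+n2^{-\lambda}\le2n^{-\gamma-1}$.

**Steps.** Running alone, a snapshot or acquire of a bucket with $k$ keys takes $O((k+1)^2)$ steps. Apart from the operation's own key, bucket sizes are binomial with mean at most 1. Everything outside line 23 therefore takes $O(1)$ expected steps.

An insertion reaches line 23 with a given $s>r$ with probability at most $1/(s-1)!$. Conditioned on this, every other bucket has binomial size with mean at most 2. Line 23 then takes $O(s^3\lambda)$ expected steps. Its total contribution is

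$$O\Big(\lambda\sum_{s>r}\frac{s^3}{(s-1)!}\Big)=O(2^{-r}\log n).$$

This completes the proof of Theorem 1. ∎

### 4.5 Two Variants

**Proof of Theorem 2.** Take $r=1$, and let $N_s$ be the total number of segments in the pools of all $s$-groups. Replace these pools by a single pool of $2(N_s+P)$ segments. Give each segment an extra cell holding a *mark*, initially 0. The space is $O(n+P\lambda^2)$.

Remove line 26, and replace lines 22–24 as follows. The insertion samples uniform segments of the pool and performs LL on their marks until it reads 0. It aborts if this has not happened after $n$ samples. It then claims the segment by an SC of 1, and fails if that SC fails.

An attempt that fails after claiming a segment clears the mark before restarting. A deletion that drops a pool segment repeats $\mathrm{acquire}(B)$, without restarting the deletion, until one acquire completes. It then clears the mark and returns. Marks are cleared by an LL/SC pair. This succeeds, because no other process can write the mark while it is 1.

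A segment is now marked from the moment it is claimed until after its bucket ceases to hold it. This gives Lemma 6(a), and the rest of Lemmas 5–7 is unchanged.

Sample segments by name, using control coins, and add the operations on marks, indexed by name, to the trace. Their results are determined by earlier operations on marks, so Lemma 8 still holds. Let $g_s$ be the number of marked, unowned segments in pool $s$. Each pending update accounts for at most one such segment, and every such segment is accounted for.

Now fix the control coins and average over $\pi$. The fields have distribution $\mu_S$, defined with the new pools. The marked segments of pool $s$ are the owned ones and $g_s$ uniformly random others. This distribution depends only on $h$, $S$ and the counters $g_s$.

If the current set fits, at most half of each pool is marked. Sampling then takes $O(1)$ expected steps and aborts with probability at most $2^{-n}$. Otherwise it takes $O(n)$ steps, but this case has probability at most $2n^{-\gamma-1}$. The time and abort bounds follow. ∎

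Weak history independence also permits random tags. They remove the reliance on links that the observer cannot see.

**Corollary 9.** *Both tables can be run with reads and compare-and-swap, using an extra $\ell$-bit tag in each cell. Except with probability $\tau2^{-\ell}$, the first $\tau$ steps coincide with those of the LL/SC table, augmented by independent uniform tags.*

*Proof.* Initialize the tags uniformly. Implement LL by a read, and VL by a read and a comparison. Implement SC by a compare-and-swap from the remembered contents to the new value with a fresh tag.

Couple this with the LL/SC execution in which tags are refreshed in the same way but never examined. The executions can first differ only when a cell has been written since an LL and nevertheless carries the remembered tag. In the LL/SC execution, this has probability at most $2^{-\ell}$ at each step. ∎

## 5 A Lower Bound for Open Addressing

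In an *open-addressing table*, each of the $m$ cells has $b$ key slots and arbitrary metadata. The keys in the slots are exactly those of the current set, with copies allowed, as in the natural assignments of [2]. The public randomness $h$ gives each key an ordering of the cells. A lookup of a stored key probes cells in this order, at least until it reaches a cell containing the key. Updates are unrestricted, except that a step changes at most one cell.

**Theorem 10 (Theorem 3, stated formally).** *Let $b$ be a constant, $m\ge n$ and $u\ge mn$. Consider an obstruction-free, perfect WHI open-addressing table. Suppose that every fixed sequence of at most $n$ insertions by one process, starting from the empty table, contains an abort with probability at most $n^{-3}$, and that its first insertion never aborts. Then for some key $x$, a lookup of $x$ following the single operation $\mathrm{insert}(x)$ takes $\Omega(\log n/\log(2m/n))$ expected probes.*

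The idea is that a key can never move. Its position must therefore be spread out enough, from the start, to accommodate almost any keys that may follow.

Fix $h$. The step that first adds $x$ changes one cell, so $x$ occupies exactly one cell under $\mu_{\{x\}}$. Let $p_x(c)$ be the probability that this cell is $c$.

Let $|S|\le n$ and $x\in S$. The sequence $\sigma_x$ inserts $x$ and then the rest of $S$ in increasing order. For each nonempty prefix of $\sigma_x$, with set of keys $T$, the sequence $\sigma_{x,T}$ inserts $T\setminus\{x\}$ in increasing order and then $x$. This defines at most $2n^2$ sequences. Call $S$ *safe* for $h$ if their abort probabilities, given $h$, sum to at most $1/2$. By Markov's inequality, every fixed $S$ satisfies

$$\Pr_h[S\text{ is not safe}]\le4/n.\tag{2}$$

**Lemma 11.** *If $S$ is safe, then $\sum_{x\in S}p_x(c)\le b+1/2$ for every cell $c$.*

*Proof.* With positive probability, $\sigma_{x,T}$ has no abort. Condition on a timed history of such a run that ends at the step adding $x$. Before this step no cell contains $x$, and after it the memory has distribution $\mu_T$. So $x$ occupies exactly one cell under $\mu_T$.

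Now run $\sigma_x$. From the insertion of $x$ until the first abort, the current set is one of these sets $T$. Thus $x$ occupies exactly one cell after every step. A step changes only one cell, so $x$ never moves.

If $\delta_x$ is the abort probability of $\sigma_x$, it follows that $\Pr_{\mu_S}[x\text{ is in }c]\ge p_x(c)-\delta_x$. Sum over $x\in S$. The left side sums to at most $b$, and $\sum_x\delta_x\le1/2$. ∎

*Proof of Theorem 10.* Let $t\ge1$ be the largest expected number of probes over all keys $x$. We may assume $t\le\log n$. Let $R_h(x)$ be the expected rank, in the ordering of $x$, of a cell drawn from $p_x$. Then $\mathbb E_h R_h(x)\le t$.

With probability at least $1/2$ over $h$, the average of $R_h(x)$ over all keys is at most $2t$. Fix such an $h$. At least $u/2$ keys have $R_h(x)\le4t$.

For each such key, $p_x$ puts mass at least $1/2$ on the cells of rank at most $8t$. Among these cells, those with $p_x(c)<1/(32t)$ contribute at most $1/4$. So the values $p_x(c)\ge1/(32t)$, over all $x$ and $c$, sum to at least $u/8$. Fix a cell $c$ that contributes at least $u/(8m)$ to this sum.

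For $j\ge0$, put $\theta_j=2^j/(32t)$ and $X_j=\{x:\theta_j\le p_x(c)<2\theta_j\}$. Since $\sum_j2^{-j-1}=1$, some $j$ satisfies

$$\theta_j|X_j|\ge\frac{u}{32\cdot2^j m}.$$

In particular $X_j$ is nonempty, so $\theta_j\le1$ and $2^j\le32t$. Let $q=\lceil(b+1)/\theta_j\rceil\le(b+2)/\theta_j$. By Lemma 11, a set containing $q$ keys of $X_j$ is not safe. Also,

$$\frac{|X_j|}{q}\ge\frac{u}{32(b+2)2^jm}.$$

Since $u\ge mn$ and $t\le\log n$, we have $|X_j|\ge2q$ and $q\le n$ for large $n$.

Let $S$ be the set of $n$ independent uniform draws from the universe. Form $q$ disjoint batches of $\lfloor n/q\rfloor\ge n/(2q)$ draws each. While fewer than $q$ keys of $X_j$ have appeared, each draw yields a new one with probability at least $|X_j|/(2u)$. Each batch therefore yields a new one with conditional probability at least $1-e^{-y}\ge y/2$, where

$$y=\frac{n}{128(b+2)2^jm}\le1.$$

So $S$ is unsafe with probability at least $(y/2)^q$. Now $q=O(t2^{-j})$ and $\log(2/y)=O(j+\log(2m/n))$. Hence this probability is at least $2^{-Ct\log(2m/n)}$, for a constant $C$ that depends only on $b$.

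Averaging over $h$ and comparing with (2) gives $2^{-Ct\log(2m/n)}\le8/n$, which proves the theorem. ∎

The proof uses only one process, and for one process and linear space the bound is tight. Hash each key to a block of $\Theta(\log n)$ cells, read the whole block in every operation, and place a new key in a uniformly random empty cell.

The proof also shows that allowing aborts does not rescue canonical open-addressing tables. If each $\mu_S$ is a single memory, each $p_x$ is concentrated on one cell, and some cell is shared by at least $u/m$ keys. The batch argument with $q=b+1$ then gives $m=\Omega(n^{1+1/(b+1)})$, however slow the lookups are.

## 6 Related Work

**History-independent data structures.** The notion originates with Micciancio [11], and the weak and strong definitions with Naor and Teague [12]. Keeping records in random order by swapping with the last one is taken from [12]. Hartline et al. [8] relate strong history independence to canonical representations. Buchbinder and Petrank [6] separate the two notions for comparison-based heaps and queues. Blelloch and Golovin [5] give an efficient strongly history-independent hash table with deletions. In these works the observer looks only between operations.

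**History independence for concurrent data structures.** The closest works are [1], which defines perfect history independence and proves the obstacle for canonical representations, and [2], which constructs the SQHI hash table. Earlier, Shun and Blelloch [13] handled concurrent operations of a single type.

Bencivenga, Habashi and Woelfel [3] implement LL/SC from hardware primitives in a way that keeps the table of [2] history independent when no operation at all is pending. They also point out that links can leak information if the observer can test them. Bencivenga and Woelfel [4] add a swap operation. These implementations are randomized, but they return to canonical memory states and protect only quiescent or state-quiescent moments. We know of no earlier concurrent hash table of linear size that is history independent at every step.

**Erasure and multi-word updates.** XOR sharing and random tags are folklore. Di Crescenzo et al. [7] erase a large memory by overwriting a small one, assuming one-way functions. Our deletions are similar in spirit, but need no computational assumption. Having a cell for each pair of positions recalls Herlihy's consensus protocol from multiple assignment [9].

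An acquire followed by a commit plays the role of the obstruction-free $k$-compare-single-swap of Luchangco, Moir and Shavit [10]. Their implementation writes tags and process identifiers to memory. Ours changes no value before the commit, and its outcome is independent of the column of the target.
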